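# Oracle efficiency in nonlinear additive autoregression with rough lags: a greatest common divisor criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an additive autoregression with bounded lag functions and i.i.d. innovations having a smooth, light-tailed density. The function at lag $\gamma$ is twice differentiable, those at a known set $R$ of lags are only measurable, and the rest are Lipschitz. If $R$ is a single lag, or if $\gamma$ is smaller than the greatest common divisor of the gaps between the lags in $R$, we construct an estimator of the lag $\gamma$ function that attains the univariate rate uniformly, has a simultaneous confidence band, and is oracally efficient at each fixed model. In every other configuration, no estimator converges uniformly faster than a power of $1/\log n$, even with standard normal innovations. The Hölder exponent on $R$ that restores the univariate rate is then of order $1/\kappa$, within universal constant factors, where $\kappa$ is the least number of signed gaps whose sum lies in $\{1,\dots,\gamma\}$.

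*AMS subject classifications:* primary 62G08, 62M10; secondary 62G15, 62C20

*Keywords:* B spline; Confidence band; Dobrushin comparison; Ladder height; Oracle efficiency

## 1. Introduction

Additivity is a standard remedy for the curse of dimensionality in nonparametric smoothing [18], and since Chen and Tsay [2] it has been widely used to model nonlinear time series. In this paper a nonlinear additive autoregression is a stationary series satisfying

$$Y_t=\sum_{j=1}^d f_j(Y_{t-j})+\varepsilon_t,\tag{1}$$

where the $\varepsilon_t$ are i.i.d. with density $g$ and independent of the past. One observes $Y_{1-d},\dots,Y_n$ and wishes to infer the function at one lag $\gamma$ on $[0,1]$. Put $X_t=Y_{t-\gamma}$ and write

$$Y_t=m_\gamma(X_t)+\Phi_t+\varepsilon_t,\qquad m_\gamma=f_\gamma-Ef_\gamma(Y_0),\qquad \Phi_t=Ef_\gamma(Y_0)+\sum_{j\ne\gamma}f_j(Y_{t-j}).\tag{2}$$

An oracle who knew $\Phi_t$ would smooth $Y_t-\Phi_t$ against $X_t$. For twice differentiable $m_\gamma$ this gives the uniform rate $(\log n/n)^{2/5}$, which is optimal in univariate regression [17]. We call an estimator oracally efficient if its uniform distance from the oracle smoother is of smaller order than the oracle's uniform error.

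Linton [13] obtained oracle efficiency by a two-step method, and Wang and Yang [20] developed a spline-backfitted kernel version for time series. Song and Yang [16] used constant splines in the first step and linear splines in the second, with a simultaneous confidence band. They take every component to be twice continuously differentiable and regard this as close to minimal. Kim and Choi [12] give bias-corrected bands for independent data, also with smooth components.

For independent data, less smoothness is known to suffice. Horowitz, Klemelä and Mammen [9] allow Lipschitz nuisance components; see also [7] for high dimensions and [10] for asymptotic equivalence. The work closest to ours is by Wahl [19]. For a target of smoothness two, he obtains the oracle $L^2$ rate when the nuisance smoothness exceeds $2/5$, and he goes below $2/5$ when the design density is smooth. In (1), however, the joint density of the lags contains the $f_j$ and in general inherits their roughness.

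None of these conditions refers to the positions of the covariates. The constant spline pilot of [16] suggests that in an autoregression the positions should matter. That pilot sees an observation only through the bin containing it, and smoothness serves to make the variation within bins negligible. Suppose instead that the functions at a nonempty set of lags $R\subset\{1,\dots,d\}\setminus\{\gamma\}$ are rough. The location of $Y_t$ inside its bin then acts as an unobserved random number, and the same number enters every equation $t+j$, $j\in R$. The result resembles a moving average error, with dependence at the *gaps* $R-R=\{j-k:j,k\in R\}$. We ask where the rough lags may be placed without losing oracle efficiency.

The answer is expressed by

$$\kappa=\min\big\{i\ge1:\ \text{some sum of } i \text{ elements of } R-R \text{ lies in }\{1,\dots,\gamma\}\big\},\tag{3}$$

where repetitions are allowed and $\min\emptyset=\infty$. Thus $\kappa=\infty$ exactly when $|R|=1$ or $\gamma<\gcd(R-R)$. Assume that the lag functions are bounded, those outside $R$ are Lipschitz, and $g$ is smooth with light tails. If $\kappa=\infty$, oracle efficiency requires no smoothness at all on $R$. If $\kappa<\infty$ and no smoothness is imposed on $R$, the minimax rate is at best logarithmic. In that case a Hölder exponent above $2/(5\kappa)$ restores oracle efficiency, while an exponent below $1/(20\kappa)$ does not even restore the oracle rate.

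Several of our devices are borrowed. The weights in our estimator come from marginal integration [14], and their use for bias correction with sample splitting follows [3,11]. The pilot is selected by the tests of [1], and our entropy bound uses moment matching in the spirit of [6]. The lower bound combines the idea that rough functions act as hidden confounders [15] with the common factor ambiguity of ARMA models [8].

Our setting is narrower than that of [16] in excluding exogenous covariates and heteroscedasticity, and in its conditions on $g$. Our pilot is also a search over a large finite set. It shows what is statistically possible and is not a fast algorithm.

Section 2 defines the estimator and states the theorems. Section 3 explains the proof through a decomposition of the error, and Section 4 gives examples. The Appendix contains the technical arguments.

## 2. The window-backfitted spline estimator

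A model is a tuple $\theta=(f_1,\dots,f_d,g)$. The class $\Theta_s$ of models and the tuning parameters $N,H,\ell,A$ are specified in (A1)–(A5) below.

Let $h=1/(N+1)$, and let

$$b_J(x)=(1-|x/h-J|)_+\,1(0\le x\le1),\qquad 0\le J\le N+1,$$

be the linear B splines, collected in a vector $\mathbf b(x)$. The oracle smoother of [16] is

$$\tilde m_{\gamma,\mathrm S}(x)=\mathbf b(x)^T\mathbf G^{-1}\tilde{\mathbf v},\qquad \mathbf G=\frac1{nh}\sum_{t=1}^n\mathbf b(X_t)\mathbf b(X_t)^T,\qquad \tilde{\mathbf v}=\frac1{nh}\sum_{t=1}^n\mathbf b(X_t)(Y_t-\Phi_t).\tag{4}$$

We predict $\Phi_t$ from a rounded window much longer than $d$. Write $[y]=H\lfloor y/H\rfloor$ and

$$\mathbf Z_t=([Y_{t-i}])_{0\le i\le\ell},\qquad \mathbf U_t=([Y_{t-i}])_{1\le i\le \ell,\ i\ne\gamma}.$$

Let $Q_\theta$ be the law of $\mathbf Z_0$. A value $\mathbf u$ of $\mathbf U_t$ is *regular* if its entries lie in $[-A,A)$. For a model $\theta$, regular $\mathbf u$ and $0\le x<1$, define

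$$q(\mathbf u)=E_\theta(\Phi_0\mid \mathbf U_0=\mathbf u,\ 0\le X_0<1),\qquad p(x|\mathbf u)=H^{-1}P_\theta([X_0]=[x]\mid\mathbf U_0=\mathbf u).$$

For other $\mathbf u$ set $q=0$ and $p=1$. Define further

$$a_J(\mathbf u)=\frac1h\int_0^1b_J(x)p(x|\mathbf u)\,dx,\qquad \mu_J=E_\theta a_J(\mathbf U_0),\qquad w_J(x,\mathbf u)=\{a_J(\mathbf u)-\mu_J\}\frac{1(0\le x<1)}{p(x|\mathbf u)}.\tag{5}$$

*Step one.* Let $\mathcal N\subset\Theta_s$ be a smallest set such that every $Q_\theta$, $\theta\in\Theta_s$, is within total variation distance $1/n$ of some $Q_{\theta'}$, $\theta'\in\mathcal N$. Divide $\{1,\dots,n\}$ into four consecutive quarters. For each quarter, select a pilot model $\check\theta\in\mathcal N$ by applying the rule of Lemma A.4 to the windows $\mathbf Z_t$ that lie in that quarter and have $t$ divisible by $2\ell$. A check accent marks quantities computed under $\check\theta$.

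*Step two.* For $t$ in quarter $i$, use the pilot from quarter $i+2$ modulo 4. Form the pseudo-responses $\hat Y_t=Y_t-\check q(\mathbf U_t)$, treating $\mathbf U_t$ as not regular for $t\le\ell$. The window-backfitted spline (WBS) estimator is $\hat m_{\gamma,\mathrm{WBS}}(x)=\mathbf b(x)^T\mathbf G^{-1}\hat{\mathbf v}$, where

$$\hat v_J=\frac1n\sum_{t=1}^n\Big[\{h^{-1}b_J(X_t)-\check\mu_J\}\hat Y_t-\check w_J(X_t,\mathbf U_t)\{\hat Y_t-\check m_\gamma(X_t)\}\Big].\tag{6}$$

Both smoothers are set to zero if $\mathbf G$ is singular.

In the following assumptions $d,\gamma,R$, the exponent $s\in[0,1]$ and all constants are fixed and known. The class $\Theta_s$ consists of all models satisfying (A1)–(A3).

(A1) *Each $f_j$ is Borel and $|f_j|\le L$, where $L>0$. For $j\notin R$, $f_j$ is Lipschitz with constant $L$. Moreover $|f_\gamma''|\le L$ on $[0,1]$.*

(A2) *If $s>0$, then $|f_j(x)-f_j(y)|\le L|x-y|^s$ for $j\in R$. If $s=0$, nothing further is required.*

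(A3) *The density $g$ is positive, infinitely differentiable and has mean zero. For constants $\nu\ge1$ and $C_0,C_1,\dots$,*
$$g(y)\le C_0\exp(-|y|^\nu/C_0),\qquad |(\log g)^{(k)}(y)|\le C_k(1+|y|)^{\nu-1},\quad k\ge1.$$

(A4) *Either $\kappa=\infty$, in which case put $\sigma=1$, or $\kappa<\infty$ and $s>2/(5\kappa)$, in which case put $\sigma=\min(1,2s\kappa)$.*

(A5) *$N=n^{1/5+o(1)}$, $\ H^{-1}=\lceil n^{9/(10+10\sigma)}\rceil$, $\ \ell=d\lceil n^{1/\log\log n}\rceil$ and $A=\lceil(11C_0\log n)^{1/\nu}\rceil$.*

**Remark 1.** The density $g$ is unknown. Normal and logistic densities satisfy (A3), with $\nu=2$ and $\nu=1$ respectively. Existence of a unique stationary law and mixing follow from (A1) and (A3); see Lemma A.1.

**Remark 2.** Let $\bar f_j$ be the constant spline obtained by averaging $f_j$ over each bin $[iH,(i+1)H)$, and put

$$\omega_n(\theta)^2=\sum_{j\in R}\int\{f_j(y)-\bar f_j(y)\}^2e^{-|y|/C_0}\,dy,\qquad r_n=n^{-9\sigma/(10+10\sigma)}.$$

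Then $\omega_n\le CH^s$ on $\Theta_s$. Even when $s=0$, Lebesgue's differentiation theorem gives $\omega_n(\theta)\to0$ for each fixed $\theta$. Since $\sigma>4/5$, $r_n$ is smaller than $n^{-2/5}$ by a power of $n$. When $\kappa=\infty$, $r_n=n^{-9/20}$.

**Theorem 1.** *Under (A1)–(A5), there are a constant $C$ and a sequence $\epsilon_n\to0$ such that, with probability tending to one uniformly over $\Theta_s$,*

$$\sup_{x\in[0,1]}\big|\hat m_{\gamma,\mathrm{WBS}}(x)-\tilde m_{\gamma,\mathrm S}(x)\big|\le C\omega_n(\theta)\Big(\frac{N\log n}{n}\Big)^{1/2}+n^{\epsilon_n}r_n.$$

For each fixed model the distance is therefore $o_p\{(N\log n/n)^{1/2}\}$. When $\kappa=\infty$, this covers lag functions on $R$ that are nowhere continuous. When $s>0$, the distance is uniformly $O_p(n^{-2/5-\epsilon})$ for some $\epsilon>0$. For comparison, Theorem 1 of [16] states the order $n^{-2/5}/\log n$ for twice differentiable components.

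**Theorem 2.** *Assume (A1)–(A5).*

(i) *If $N=\lceil(n/\log n)^{1/5}\rceil$, there is a constant $C$ such that the band $\hat m_{\gamma,\mathrm{WBS}}\pm C(\log n/n)^{2/5}$ covers $m_\gamma$ on $[0,1]$ with probability tending to one uniformly over $\Theta_s$.*

(ii) *Fix $\theta\in\Theta_s$ and $\epsilon>0$. Suppose an oracle band $\tilde m_{\gamma,\mathrm S}\pm W_n$ has asymptotic simultaneous coverage at least $1-\beta$, and that for some $c>0$, $\inf_xW_n(x)\ge c(N\log n/n)^{1/2}$ with probability tending to one. Then $\hat m_{\gamma,\mathrm{WBS}}\pm(1+\epsilon)W_n$ also has asymptotic simultaneous coverage at least $1-\beta$.*

For the converse, let $D=\max R-\min R$. Put $\kappa'=\kappa$ if $\kappa=1$ or $d\ge D+\gamma-1$, and $\kappa'=2\kappa$ otherwise.

**Theorem 3.** *Let $\kappa<\infty$ and $0\le s\le1$, and let (A3) admit the standard normal density. There is $c>0$ such that*

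$$\liminf_{n\to\infty}\ \inf_{\hat m}\ \sup_{\theta\in\Theta_s}P_\theta\Big\{\sup_{x\in[0,1]}|\hat m(x)-m_\gamma(x)|\ge c\,(n^s\log n)^{-4\kappa'}\Big\}\ge\frac12,$$

*where the infimum is over all estimators. This remains true if $g$ is known to be standard normal.*

Let $s^*$ be the infimum of those $s$ for which some estimator has uniform error $O_p\{(\log n/n)^{2/5}\}$ uniformly over $\Theta_s$. Theorems 2 and 3 give the following classification.

**Corollary 1.** *Let (A3) admit the standard normal density. The rate $(\log n/n)^{2/5}$ is attainable uniformly over $\Theta_0$ if and only if $|R|=1$ or $\gamma<\gcd(R-R)$. Otherwise no polynomial rate is attainable over $\Theta_0$, and*

$$\frac1{20\kappa}\le\frac1{10\kappa'}\le s^*\le\frac2{5\kappa}.$$

We do not determine the exact value of $s^*$ for finite $\kappa$.

## 3. Decomposition

Theorem 1 rests on the fact that, given the rounded window, $X_t$ carries almost no information about $\Phi_t$:

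$$E(\Phi_t\mid X_t,\mathbf U_t)\approx q(\mathbf U_t).\tag{7}$$

To see why, fix all the bins. The remaining unknowns are the locations within bins, and two equations of (1) depend roughly on a common location only if their times differ by a gap. The variable $X_t$ occurs in equations $t-\gamma,\dots,t-1$ of the window. Information must travel along at least $\kappa$ gaps to get from there to equation $t$. If $\kappa=\infty$ there is no such route, and otherwise each gap attenuates it by about $H^{2s}$. Proposition A.1 makes this precise.

Although $q$ has $\ell-1$ arguments, it can be estimated at a univariate rate. The law of the rounded series depends on $\theta$ essentially through $n^{o(1)}$ moments per bin, however rough the $f_j$ are (Proposition A.2).

By (4) and (6), $\hat v_J-\tilde v_J=n^{-1}\sum_tF_{J,t}$, where

$$F_{J,t}=h^{-1}b_J(X_t)\{\Phi_t-\check q(\mathbf U_t)\}-\check\mu_J\hat Y_t-\check w_J(X_t,\mathbf U_t)\{\hat Y_t-\check m_\gamma(X_t)\}.\tag{8}$$

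The convention for $t\le\ell$ changes this average by at most $n^{o(1)}/(nh)$ when all $|Y_t|<A$, so we disregard it. Let $E$ denote expectation under the true stationary law with the pilots held fixed. Then

$$\hat m_{\gamma,\mathrm{WBS}}(x)-\tilde m_{\gamma,\mathrm S}(x)=\mathbf b(x)^T\mathbf G^{-1}(\boldsymbol\Psi_b+\boldsymbol\Psi_v),\tag{9}$$

$$\Psi_{b,J}=n^{-1}\sum_tEF_{J,t},\qquad \Psi_{v,J}=n^{-1}\sum_t(F_{J,t}-EF_{J,t}).$$

The entries of $\mathbf b(x)$ are nonnegative and sum to one, and $\mathbf G^{-1}$ is bounded in the maximum norm by Lemma A.2. Theorem 1 therefore follows from the bounds on $\boldsymbol\Psi_b$ and $\boldsymbol\Psi_v$ in Propositions A.3 and A.4. Theorem 2(i) follows from Theorem 1 and the oracle bound in Lemma A.2. Theorem 2(ii) follows from Theorem 1 and $\omega_n(\theta)\to0$.

## 4. Examples

Table 1 applies Corollary 1 to several lag patterns, for any $d\ge\max R$.

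**Table 1.** Smoothness required on the rough lags.

| $\gamma$ | $R$ | $\kappa$ | $s^*$ |
|---|---|---|---|
| 1 | $\{12,24,36\}$ | $\infty$ | $0$ |
| 1 | $\{12,13\}$ | 1 | in $[1/10,\ 2/5]$ |
| 11 | $\{12,24\}$ | $\infty$ | $0$ |
| 13 | $\{12,24\}$ | 1 | in $[1/10,\ 2/5]$ |
| 1 | $\{2,4,7\}$ | 2 | in $[1/20,\ 1/5]$ |
| 1 | $\{2,4,2k+3\}$ | $k$ | in $[1/(10k),\ 2/(5k)]$ |

In a monthly series, arbitrary bounded functions at the annual lags are harmless for lags 1 to 11, but two such functions rule out a uniform polynomial rate at lag 13. For $\gamma=1$, any two of the lags $2,4,7$ may be arbitrarily rough, but not all three, because the gaps $3$ and $2$ differ by one.

The last row shows that every value of $\kappa$ occurs. Its positive gaps are $2$ and $2k\pm1$, and $1=(2k-1)-2(k-1)$ uses $k$ of them. Conversely, a sum equal to one contains an odd number of odd gaps. It is thus an odd multiple of $2k$ plus a remainder of size at least $2k-1$, to which each term contributes at most two. Hence at least $k$ terms are needed.

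The obstruction is easiest to see for $\gamma=1$ and $R=\{2,3\}$. If $\eta$ is a rapidly oscillating Gaussian random function, the series

$$Y_t=\chi Y_{t-1}+\delta\eta(Y_{t-2})-\delta\eta(Y_{t-3})+\varepsilon_t$$

looks like an ARMA(1,1) process. For a suitable $\chi\approx\delta^2$ its two polynomials cancel, and it looks like white noise although $f_1\neq0$. For general $R$, the cancelling coefficients are discounted ladder height probabilities of a random walk on the gaps, as shown in Section A.3.

## Appendix

Throughout, $n$ is large, $M=dL$, and $c,C$ are positive constants that do not depend on $n$ or the model. We write $a_n\preceq b_n$ or $a_n=\tilde O(b_n)$ if $|a_n|\le n^{\epsilon_n}b_n$ for a deterministic $\epsilon_n\to0$, uniformly in the model and in all indices and arguments. The time index $0$ is usually omitted, and $\|\cdot\|$ is the $L^2(P_\theta)$ norm.

Total variation distance is denoted by TV, and $\rho^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$, so that $\rho^2/2\le\mathrm{TV}\le\rho$. We use the fact that TV is at most the oscillation of the log density ratio.

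By (A3) and (A5),

$$\int_{|y|\ge A-M}(1+M+|y|)g(y)\,dy\le n^{-10}.\tag{A.1}$$

On $[-A-M,A+M]$, the first two derivatives of $\log g$ are bounded by $\Lambda=CA^{\nu-1}$. For every fixed $C$ one has $e^{C\Lambda}=\ell^{o(1)}$, and $\ell\preceq1$. With $\alpha_n=(nH)^{-1/2}$,

$$H\le H^\sigma\le r_n\le\alpha_n\le h^{1/2},\qquad h^{-1/2}\alpha_n^2\preceq r_n,\qquad \alpha_nH/h\preceq n^{-1/2}\le r_n.\tag{A.2}$$

The event $\mathcal E=\{\mathbf U\text{ regular},\ -A\le X<A\}$ has probability at least $1-n^{-9}$. The functions of $(X,\mathbf U)$ integrated below are $\tilde O(h^{-2})$, so the contribution of $\mathcal E^c$ is always absorbed in the stated errors.

### A.1. Propositions

Assumptions (A1)–(A5) hold in this subsection.

**Proposition A.1.** *For every $\theta\in\Theta_s$, regular $\mathbf u$ and $|x|\le A$,*

$$e(x,\mathbf u):=E(\Phi\mid X=x,\mathbf U=\mathbf u)-q(\mathbf u)=\tilde O(H^\sigma).$$

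**Proof.** Fix $\mathbf u$ and condition also on $(Y_{-\ell-d},\dots,Y_{-\ell-1})=\mathbf z$. Both terms of $e$ are averages of $E(\Phi\mid x,\mathbf u,\mathbf z)$ over $|x|\le A$ and $\mathbf z\in\mathbb R^d$. It suffices to bound the oscillation of this function in $(x,\mathbf z)$.

Call the elements of $\mathcal V=\{-\ell,\dots,-1\}\setminus\{-\gamma\}$ sites. On the product of the prescribed bins, $(Y_v)_{v\in\mathcal V}$ has conditional density proportional to

$$\prod_{t=-\ell}^{-1}g\Big(y_t-\sum_jf_j(y_{t-j})\Big),$$

where the coordinates outside $\mathcal V$ are given by $x$ and $\mathbf z$. Put $\bar y_v=[y_v]$ for $v\in\mathcal V$ and $\bar y_v=y_v$ otherwise. Let $\Pi_{x,\mathbf z}$ have density proportional to $\prod_{t=-\ell}^{-1}\psi_t$, where

$$\psi_t=g\Big(\bar y_t-\sum_{j\notin R}f_j(\bar y_{t-j})-\sum_{j\in R}f_j(y_{t-j})\Big).$$

The logarithms of the two products differ by at most $\ell\Lambda(1+M)H\preceq H$. Also, up to $O(H)$, $\Phi$ is a function of $\mathbf u$ plus $\Phi_R=\sum_{j\in R}f_j(y_{-j})$. It therefore suffices to bound the oscillation of $\int\Phi_R\,d\Pi_{x,\mathbf z}$.

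The factor $\psi_t$ varies only with the sites in $t-R$. It involves $x$ only if $t\ge-\gamma$, and $\mathbf z$ only if $t<-\ell+d$.

*Case $\kappa=\infty$.* Let $\Gamma$ be the subgroup of $\mathbb Z$ generated by $R-R$. For $j\in R$, the site $t-j$ lies in $\Gamma-R$ if and only if $t\in\Gamma$. Hence the sites in $\Gamma-R$, which include those of $\Phi_R$, are independent of the others and have density proportional to $\prod_{t\in\Gamma}\psi_t$. Since $\Gamma$ misses $\{-\gamma,\dots,-1\}$, the integral does not depend on $x$.

For the dependence on $\mathbf z$, divide the window into $\ell/d$ blocks of $d$ consecutive times, with values $\mathbf y_1,\mathbf y_2,\dots$. Under $\Pi_{x,\mathbf z}$ the blocks form a Markov chain. For $i\ge2$ its transition density is proportional to $\Psi_i(\mathbf y_{i-1},\mathbf y_i)\beta_i(\mathbf y_i)$, where $\Psi_i$ is the product of the $\psi_t$ in block $i$ and $\beta_i$ is the integral of all later factors. Neither involves $\mathbf z$.

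Changing $\mathbf y_{i-1}$ changes $\log\Psi_i$ by at most $2dM\Lambda$. Each transition thus contracts TV by the factor $1-e^{-4dM\Lambda}$. As $\Phi_R$ depends on the last block only, the oscillation in $\mathbf z$ is at most

$$2M(1-e^{-4dM\Lambda})^{\ell/d-1}\le n^{-1}.$$

*Case $\kappa<\infty$.* Apply Lemma A.5 to $\Pi_{x,\mathbf z}$ and $\Pi_{x',\mathbf z'}$. By (A2), first differences of $\log\psi_t$ in one site are at most $\Lambda LH^s$. Mixed second differences in two sites are at most $\Lambda L^2H^{2s}$. Consequently:

- $c_{vv'}\le C\Lambda H^{2s}$, and $c_{vv'}=0$ unless $v-v'\in R-R$;
- $\beta_{v'}\le C\Lambda H^s$, and $\beta_{v'}=0$ unless $v'=t-k$ with $k\in R$ and either $-\gamma\le t\le-1$ or $t<-\ell+d$;
- $\mathrm{osc}_v\Phi_R\le LH^s$, and it vanishes unless $v\in-R$.

Suppose $(\mathbf C^i)_{-j,\,t-k}\ne0$ with $j,k\in R$. Then $t-k+j$ is a sum of $i$ gaps, so $-t$ is a sum of $i+1$ gaps. If $-\gamma\le t\le-1$, this forces $i\ge\kappa-1$. If $t<-\ell+d$, it forces $i\ge\ell/d-2\ge\kappa-1$. The oscillation is thus at most

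$$C\Lambda H^{2s}\sum_{i\ge\kappa-1}(C\Lambda H^{2s})^i\preceq H^{2s\kappa}.\qquad\square$$

**Proposition A.2.** *One has $\log|\mathcal N|\preceq H^{-1}$. With probability tending to one uniformly over $\Theta_s$, all four pilots satisfy*

$$\rho(Q_\theta,Q_{\check\theta})\preceq\alpha_n.\tag{A.3}$$

**Proof.** Fix an integer $k\ge1$; constants in this proof may depend on it. For each bin $[u,u+H)\subset[-A,A)$, let $\Xi_u$ be the image of the uniform law on the bin under

$$y\mapsto(y-u,f_1(y),\dots,f_d(y))\in[0,1]\times[-L,L]^d.$$

Partition this box into $n_k\le Cn^{3(d+1)/k}$ boxes with sides at most $n^{-3/k}$. Attach to $\theta$ a record with two parts.

- For every bin and every small box, record the $\Xi_u$-integrals over the box of all monomials of degree less than $k$, rounded to precision $n^{-3}/n_k$.
- On a grid of mesh $n^{-3/k}$ in $[-A,A]$, record the derivatives of $g$ of order less than $k$, rounded to precision $n^{-3}$.

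The logarithm of the number of records is at most $CAH^{-1}n_k\log n$. If $\theta$ and $\theta'$ have the same record, Taylor's formula and (A.1) give

$$\int|g-g'|\le CAn^{-3},\qquad \Big|\int F\,d(\Xi_u-\Xi_u')\Big|\le Cn^{-3}\|F\|_{C^k},\tag{A.4}$$

where primes refer to $\theta'$. We show that $\mathrm{TV}(Q_\theta,Q_{\theta'})\le1/n$.

Start both recursions at time $-2\ell$, omitting the contributions of earlier values. By Lemma A.1 this changes the law of $\mathbf Z_0$ by at most $Ce^{-c\ell}$. Replacing $g$ by $g'$ then costs at most $C\ell An^{-3}$. Next, for one time $v\in[-2\ell,0]$ after another, replace the contributions $f_j(Y_v)$, $1\le j\le d$, by $f_j'(Y_v)$.

For an event $B$ determined by $\mathbf Z_0$, the probabilities of $B\cap\{[Y_v]=u\}$ before and after one such replacement are $H\int F_u\,d\Xi_u$ and $H\int F_u\,d\Xi_u'$, with the same function $F_u$. Here $F_u(y,a_1,\dots,a_d)$ is obtained from the path density by putting $u+y$ for $y_v$ in factor $v$ and $a_j$ for the contribution of $y_v$ to factor $v+j$. One then integrates the other coordinates over the section of $B$ at $[y_v]=u$.

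Each argument of $F_u$ shifts at most one factor, and the section does not depend on these arguments. Differentiate, and integrate out the coordinates from the latest to the earliest. By Lemma A.1(i), this gives $\|F_u\|_{C^k}\le C$. By (A.4) and (A.1), each replacement costs at most $CAn^{-3}$, so the total cost is below $1/n$.

Choosing one model per record gives $\log|\mathcal N|\le CAH^{-1}n_k\log n$. Since $k$ is arbitrary, the first assertion follows.

Each pilot uses at least $n/(10\ell)$ windows. By Lemma A.1 their joint law is within $Cne^{-c\ell}$ of that of an i.i.d. sample. Lemma A.4 and Markov's inequality give (A.3). $\square$

Put $\Delta_1=(q-\check q)(\mathbf U)$ and $\Delta_2=(m_\gamma-\check m_\gamma)(X)$.

**Proposition A.3.** *If (A.3) holds, then $\|\Delta_1\|\preceq\alpha_n$ and $\|\boldsymbol\Psi_b\|_\infty\preceq r_n$.*

**Proof.** Write $Q=Q_\theta$ and $\check Q=Q_{\check\theta}$. For subvectors $S,S'$ of $\mathbf Z$,

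$$E\rho^2\{Q(S'\in\cdot\mid S),\check Q(S'\in\cdot\mid S)\}\le4\rho^2(Q,\check Q).\tag{A.5}$$

This follows from the triangle inequality, because

$$\sqrt{Q(a)}\Big\{\sqrt{Q(b|a)}-\sqrt{\check Q(b|a)}\Big\}=\sqrt{Q(a,b)}-\sqrt{\check Q(a,b)}+\sqrt{\check Q(b|a)}\Big\{\sqrt{\check Q(a)}-\sqrt{Q(a)}\Big\}.$$

*Regression errors.* Let $\bar Y=[Y]1(-A\le Y<A)$. By Proposition A.1 and (A.1), on $\mathcal E$,

$$E(\bar Y\mid[X],\mathbf U)=m_\gamma(X)+q(\mathbf U)+\tilde O(r_n).$$

The corresponding identity holds under $\check\theta\in\Theta_s$. Since $|\bar Y|\le A$, (A.5) gives

$$\|\Delta_1+\Delta_2\|\preceq\alpha_n.\tag{A.6}$$

Let $I=1(0\le X<1)/p(X|\mathbf U)$ and $c_*=\int_0^1(m_\gamma-\check m_\gamma)$. Given a regular $\mathbf U$, weighting by $I$ assigns mass exactly $H$ to each bin in $[0,1)$. As $m_\gamma-\check m_\gamma$ is Lipschitz,

$$E\{I(\Delta_1+\Delta_2)\mid\mathbf U\}=\Delta_1+c_*+O(H).\tag{A.7}$$

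Lemma A.3 gives $I\preceq1$, so $\|\Delta_1+c_*\|\preceq\alpha_n$. Moreover,

$$|E\Delta_2|=|E_{\check\theta}\check m_\gamma(X)-E_\theta\check m_\gamma(X)|\le C\{\rho(Q,\check Q)+H\}.$$

By (A.6), $E\Delta_1\preceq\alpha_n$. Hence $c_*\preceq\alpha_n$ and $\|\Delta_1\|\preceq\alpha_n$.

*Weight errors.* By Lemma A.3 and (A.5), $E\int_0^1(p-\check p)^2(x|\mathbf U)\,dx\preceq\alpha_n^2$. Since $\int b_J^2\le h$, the Cauchy–Schwarz inequality yields $\|a_J-\check a_J\|\preceq h^{-1/2}\alpha_n$. Also

$$|\mu_J-\check\mu_J|\le\|a_J-\check a_J\|+2\sup|\check a_J|\,\rho(Q,\check Q).$$

Using Lemma A.3 again in (5),

$$|\mu_J-\check\mu_J|+\|w_J-\check w_J\|\preceq h^{-1/2}\alpha_n.\tag{A.8}$$

*Bias.* Condition on $(X,\mathbf U)$ in (8). Proposition A.1, together with $Em_\gamma(X)=0$ and $Eb_J(X)\le Ch$, gives

$$EF_{J,0}=E\{h^{-1}b_J(X)\Delta_1\}-\check\mu_JE\Delta_1-E\{\check w_J(\Delta_1+\Delta_2)\}+\tilde O(r_n).$$

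The function $b_J$ varies by at most $H/h$ on a bin in $[0,1)$. The bins meeting its support have conditional probability $\tilde O(h)$ given a regular $\mathbf U$. Thus $E\{h^{-1}b_J(X)\mid\mathbf U\}=a_J+\tilde O(H/h)$, and the first term is $E(a_J\Delta_1)+\tilde O(\alpha_nH/h)$.

By (A.7) and $E(a_J-\mu_J)=0$,

$$E(a_J\Delta_1)=\mu_JE\Delta_1+E\{w_J(\Delta_1+\Delta_2)\}+\tilde O(H).$$

Therefore

$$EF_{J,0}=(\mu_J-\check\mu_J)E\Delta_1+E\{(w_J-\check w_J)(\Delta_1+\Delta_2)\}+\tilde O(r_n).$$

This is $\tilde O(r_n)$ by (A.6), (A.8) and (A.2). $\square$

**Proposition A.4.** *With probability tending to one uniformly over $\Theta_s$,*

$$\|\boldsymbol\Psi_v\|_\infty\le C\omega_n\{\log n/(nh)\}^{1/2}+\tilde O(n^{-1/2}).$$

**Proof.** The windows ending in a given quarter are at least $n/5$ time steps from the data that determine their pilot. By Lemma A.1, at a cost $Ce^{-cn}$ in probability, we may regard the pilot as independent of them. Condition on a pilot satisfying (A.3).

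By (A.1), we may replace $Y_t$ in $\hat Y_t$ by $Y_t1(|Y_t|<A)$. The last two terms of (8) are then $\tilde O(1)$, so

$$|F_{J,t}|\le Ch^{-1}b_J(X_t)+\tilde O(1).$$

Hence $F_{J,t}\preceq h^{-1}$. The joint density of $(X_0,X_t)$ is bounded, so $E|F_{J,0}F_{J,t}|\preceq1$ for $t\ne0$.

For the second moment, write

$$E[b_J(X)\{\Phi-\check q(\mathbf U)\}^2]=E\{b_J(X)\operatorname{var}(\Phi\mid X,\mathbf U)\}+E\{b_J(X)(\Delta_1+e)^2\}.$$

For $j\neq\gamma$, the bin average $\bar f_j(Y_{-j})$ is a function of $\mathbf U$, and $(X,Y_{-j})$ has density at most $Ce^{-|y|/C_0}$ at $(x,y)$. The first term is therefore at most $Ch(\omega_n^2+H^2)$. The second is $\tilde O(h\alpha_n^2)$ by Lemma A.3 and Propositions A.1 and A.3. Thus

$$EF_{J,0}^2\le C\omega_n^2/h+\tilde O(1).$$

Apply Lemma A.1(iii) in each quarter and take a union bound over $J$. $\square$

### A.2. Preliminaries

**Lemma A.1.** *The following hold uniformly over $\Theta_s$.*

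(i) *Each derivative of $g$ is bounded in $L^1$ and $L^\infty$. Given the past, $Y_t$ has density at most $Ce^{-|y|/C_0}$. Its marginal density $\pi$ is Lipschitz and bounded away from zero on $[0,1]$.*

(ii) *There is a unique stationary law. From any state at time $0$, the law of $(Y_t)_{t\ge k}$ is within $Ce^{-ck}$ in TV of the stationary one. Hence $m$ segments of the stationary series, at least $k$ steps apart, have joint law within $Cme^{-ck}$ of the product of their laws.*

(iii) *Let $F_t=F(Y_t,\dots,Y_{t-\ell})$ satisfy $|F_t|\le B$, $EF_0^2\le v_0$ and $|EF_0F_t|\le v_1$ for $t\ne0$. For any interval $\mathcal T\subset\{1,\dots,n\}$, with probability at least $1-n^{-2}$,*

$$\Big|\frac1n\sum_{t\in\mathcal T}(F_t-EF_t)\Big|\le C\Big\{\frac{(v_0+\ell v_1)\log n}{n}\Big\}^{1/2}+\frac{C\ell B\log n}{n}.$$

**Proof.** Each derivative of $g$ is $g$ times a polynomial in the derivatives of $\log g$. The tail bound forces $g\ge c$ somewhere in a fixed compact set. The bound on $(\log g)'$ then gives $g\ge c$ on $[-M-1,M+1]$. The conditional density of $Y_t$ is $g(\cdot-a)$ with $|a|\le M$, so (i) follows.

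Given the past, the next $d$ values have density at least $c^d$ on $[0,1]^d$. This is Doeblin's condition, which gives (ii).

For (iii), cut $\mathcal T$ into blocks of $2\ell$ indices. Each block sum is bounded by $2\ell B$ and has second moment at most $2\ell v_0+4\ell^2v_1$. By (ii), the odd block sums are within $Cne^{-c\ell}$ in TV of being independent, and so are the even ones. Apply Bernstein's inequality to each family. $\square$

**Lemma A.2.** *With probability tending to one uniformly over $\Theta_s$, $\|\mathbf G^{-1}\mathbf v\|_\infty\le C\|\mathbf v\|_\infty$ for all $\mathbf v$, and*

$$\sup_{[0,1]}|\tilde m_{\gamma,\mathrm S}-m_\gamma|\le C\big[h^2+\{\log n/(nh)\}^{1/2}\big].$$

**Proof.** The matrix $\mathbf G$ is tridiagonal. By Lemma A.1, uniformly in $J$ and up to $o(1)$, the entries adjacent to the diagonal in row $J$ equal $\pi(Jh)/6$. The diagonal entry equals $2\pi(Jh)/3$, or $\pi(Jh)/3$ in the two end rows. Thus $\mathbf G$ is diagonally dominant with a margin bounded away from zero, which proves the first claim.

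The linear interpolant $m^*$ of $m_\gamma$ at the knots has error at most $Lh^2$. The coefficient vector of $\tilde m_{\gamma,\mathrm S}-m^*$ is

$$\mathbf G^{-1}(nh)^{-1}\sum_t\mathbf b(X_t)\{(m_\gamma-m^*)(X_t)+\varepsilon_t\}.$$

The first part is $O(h^2)$, since $\mathbf G$ has bounded row sums. For the second, truncate $\varepsilon_t$ at $A$ and apply Lemma A.1(iii) with $v_0\le C/h$, $v_1\preceq1$ and $B\preceq1/h$. $\square$

**Lemma A.3.** *For every model in $\Theta_s$, the quantities $p$, $1/p$, $a_J$, $\mu_J$ and $w_J$ are $\tilde O(1)$.*

**Proof.** Condition on all $Y_t$ with $t\le-1$ and $t\ne-\gamma$, and suppose $\mathbf U$ is regular. The density of $X$ is proportional to $g(x-a)F(x)$, where $|a|\le M$ and $F$ is the product of the $\gamma-1$ later factors. Since $x$ enters $F$ only through bounded functions, $\sup F/\inf F\le e^{2dM\Lambda}$. On $[0,1]$ this density therefore lies between $ce^{-2dM\Lambda}$ and $Ce^{2dM\Lambda}$. Averaging gives the bounds on $p$, and (5) gives the others. $\square$

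The next two lemmas are known results.

**Lemma A.4** (Birgé [1]). *Given a finite family $\mathcal Q$ of distributions and $m$ i.i.d. observations from an arbitrary distribution $Q$, there is a rule selecting $\check Q\in\mathcal Q$ such that, for a universal constant $C$,*

$$E\rho^2(Q,\check Q)\le C\Big\{\min_{Q'\in\mathcal Q}\rho^2(Q,Q')+m^{-1}\log(2|\mathcal Q|)\Big\}.$$

**Lemma A.5** (Dobrushin's comparison theorem; [5, Theorem 8.20]). *Let $\Pi,\Pi'$ have positive densities on a finite product of intervals. For $v\ne v'$, let $c_{vv'}$ be the largest change in TV of the $\Pi$-conditional law of coordinate $v$, given all others, when only coordinate $v'$ is altered; put $c_{vv}=0$. Let $\beta_v$ be the largest TV distance between the conditional laws of coordinate $v$ under $\Pi$ and $\Pi'$, given the same other coordinates. If the row sums of $\mathbf C=(c_{vv'})$ are less than one, then for bounded $F$,*

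$$\Big|\int F\,d(\Pi-\Pi')\Big|\le\sum_{v,v'}\mathrm{osc}_v(F)\sum_{i\ge0}(\mathbf C^i)_{vv'}\,\beta_{v'},$$

*where $\mathrm{osc}_v(F)$ is the largest change in $F$ when only coordinate $v$ is altered.*

### A.3. Proof of Theorem 3

Take $g$ standard normal, and put $K=n^2\log n$ and $\delta=K^{-s}/\log n$. Then $\delta^2\ge(n^s\log n)^{-4}$.

*Step 1: choice of gaps.* Choose a set $\mathcal G$ of positive gaps as follows.

- If $\kappa=1$, take a single gap not exceeding $\gamma$.
- If $\kappa\ge2$ and $d\ge D+\gamma-1$, take all positive gaps.
- Otherwise take all positive gaps except $D$.

In the last case $|R|\ge3$ and every positive gap exceeds $\gamma$. Hence $D$ is a sum of two members of $\mathcal G$, and all members are less than $D-\gamma$.

Let $i$ be the least number of elements of $\pm\mathcal G$ whose sum lies in $\{1,\dots,\gamma\}$, and let $k$ be such a sum. Put $l=\gamma-k$ and $\bar r=\max\mathcal G$. In all three cases,

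$$i\le\kappa',\qquad k\le\bar r,\qquad \bar r+l\le d.\tag{A.9}$$

Arrange the $i$ terms with the negative ones first. Every proper partial sum is then less than $k$, and so is nonpositive by minimality of $i$.

*Step 2: factorization.* Let $S_t$ be the random walk from zero with steps uniform on $\pm\mathcal G$, and let $T=\min\{t:S_t>0\}$. Put

$$\lambda=\frac{2|\mathcal G|\delta^2}{1+2|\mathcal G|\delta^2},\qquad \chi_j=E\{\lambda^T1(S_T=j)\},\qquad \chi(z)=\sum_{j=1}^{\bar r}\chi_jz^j.$$

The path arranged in Step 1 has $T=i$ and $S_T=k$. Therefore

$$\chi_k\ge\{\lambda/(2|\mathcal G|)\}^i\ge c\delta^{2\kappa'},\qquad \sum_j\chi_j\le\lambda.\tag{A.10}$$

For a symmetric walk, the Wiener–Hopf factorization [4, Section XVIII.3] states that $1-\lambda Ez^{S_1}$ is a constant multiple of $\{1-\chi(z)\}\{1-\chi(1/z)\}$ on $|z|=1$. Thus, for some $\tau>0$,

$$1+\delta^2\sum_{r\in\mathcal G}|1-z^r|^2=(1+2|\mathcal G|\delta^2)(1-\lambda Ez^{S_1})=\tau^2|1-\chi(z)|^2.\tag{A.11}$$

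Integration over the circle gives $\tau^2(1+\sum_j\chi_j^2)=1+2|\mathcal G|\delta^2$. By (A.10), $0\le\tau^2-1\le2|\mathcal G|\delta^2$.

*Step 3: two priors.* With i.i.d. standard normal $\zeta_m$, define

$$\eta(y)=\sum_{|m|\le K\log n+1}\zeta_m\cos\{\pi(Ky-m)/2\}\,1(|Ky-m|\le1).$$

At points of $[-\log n,\log n]$ that are pairwise more than $2/K$ apart, the values of $\eta$ are i.i.d. standard normal. With probability tending to one, $\max|\zeta_m|\le3(\log n)^{1/2}$. In that event both the supremum norm and the $s$-Hölder constant of $\delta\eta$ are $O\{(\log n)^{-1/2}\}$.

For each $r\in\mathcal G$, take an independent copy $\eta_r$ and a lag $j_r$ with $j_r,j_r+r\in R$. Let $\phi(y)=-(L/4)\sin y$ if $l\ge1$, and $\phi=0$ if $l=0$. Let $y^\flat$ be $y$ clipped to $[-\log n,\log n]$. Consider the random models

$$Y_t=\phi(Y_{t-l})+(\tau^2-1)^{1/2}\eta(Y_{t-\min R})+\varepsilon_t\tag{A.12}$$

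and

$$\begin{aligned}Y_t={}&\phi(Y_{t-l})+\sum_{j=1}^{\bar r}\chi_j\{Y_{t-j}^\flat-\phi(Y_{t-j-l})\}\\&+\delta\sum_{r\in\mathcal G}\{\eta_r(Y_{t-j_r})-\eta_r(Y_{t-j_r-r})\}+\varepsilon_t.\end{aligned}\tag{A.13}$$

By (A.9), both are additive autoregressions of order at most $d$, with random functions only at lags in $R$. Since $\lambda\log n\to0$, both belong to $\Theta_s$ with prior probability tending to one.

Under (A.12), $f_\gamma=0$. Under (A.13), $f_\gamma(y)=\chi_\gamma y^\flat-\chi_k\phi(y)$ with $\chi_\gamma\ge0$. By (A.10), the latter satisfies

$$m_\gamma(1)-m_\gamma(0)\ge c_1\delta^{2\kappa'}\tag{A.14}$$

for a constant $c_1>0$.

*Step 4: the mixtures merge.* Let $\pi_0$ be the stationary law of $(Y_{1-d},\dots,Y_0)$ for $Y_t=\phi(Y_{t-l})+\varepsilon_t$. With prior probability tending to one, the regression functions in (A.12) and (A.13) are uniformly within $o(1)$ of $\phi(Y_{t-l})$. Their $m$-step transition laws are then within $m\cdot o(1)$ in TV of those of this base model. Letting $m\to\infty$ slowly and using Lemma A.1(ii), their stationary initial laws are within $o(1)$ of $\pi_0$.

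At a cost $o(1)$ in TV, we may thus start both recursions from $\pi_0$, independently of the random functions. Call the resulting mixture laws of the data $\bar P_0$ and $\bar P_1$.

Define $P_0^*$ and $P_1^*$ by removing the clipping and replacing each $\eta(Y_t)$ and $\eta_r(Y_t)$ by its own independent standard normal variable. Let $\Omega$ be the set of paths whose coordinates lie in $[-\log n,\log n]$ and are pairwise more than $2/K$ apart. A mixture density at a fixed path depends only on the joint law of the random functions at the coordinates of that path. Hence $\bar P_a$ and $P_a^*$ have equal densities on $\Omega$, and

$$\mathrm{TV}(\bar P_a,P_a^*)\le P_a^*(\Omega^c),\qquad a=0,1.\tag{A.15}$$

Under $P_0^*$, $Y_t=\phi(Y_{t-l})+\tau\xi_t$ with i.i.d. standard normal $\xi_t$. Its conditional densities are bounded and have normal tails, so $P_0^*(\Omega^c)\le Cn^2/K+o(1)\to0$.

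Under $P_1^*$, the second line of (A.13) is a stationary Gaussian sequence with spectrum (A.11). It can be represented as $\tau(\xi_t-\sum_j\chi_j\xi_{t-j})$, with $(\xi_t)$ i.i.d. standard normal and independent of the initial values. By (A.9), the variables

$$V_t=Y_t-\phi(Y_{t-l})-\tau\xi_t$$

are defined for $t\ge1-\bar r$. They satisfy $V_t=\sum_j\chi_jV_{t-j}$ for $t\ge1$. They are therefore functions of the initial values and $(\xi_t)_{t\le0}$, and

$$\sum_{t=1}^n|V_t|\le\frac{\lambda}{1-\lambda}\sum_{t=1-\bar r}^0|V_t|.$$

Conditionally on those variables, $\{Y_t-\phi(Y_{t-l})\}_{t=1}^n$ is normal with mean $(V_t)_{t=1}^n$ and covariance $\tau^2\mathbf I$. Under $P_0^*$ it has mean zero and the same covariance. Together with the initial values it determines the path, so

$$\mathrm{TV}(P_0^*,P_1^*)\le E\sum_{t=1}^n|V_t|\le C\lambda\to0.$$

In particular $P_1^*(\Omega^c)\to0$, and (A.15) gives $\mathrm{TV}(\bar P_0,\bar P_1)\to0$.

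*Step 5: testing.* Given an estimator $\hat m$, decide for (A.13) when $\hat m(1)-\hat m(0)\ge c_1\delta^{2\kappa'}/2$. By (A.14), this decision is correct whenever $\sup_{[0,1]}|\hat m-m_\gamma|<c_1\delta^{2\kappa'}/4$. By Step 4, the two mixture error probabilities sum to at least $1-o(1)$. Both priors give mass $1-o(1)$ to $\Theta_s$. Hence, for some $\theta\in\Theta_s$, the estimation error is at least $c_1\delta^{2\kappa'}/4$ with probability at least $1/2-o(1)$. Since $\delta^{2\kappa'}\ge(n^s\log n)^{-4\kappa'}$, the theorem follows. $\square$

## References

[1] L. Birgé, Model selection via testing: an alternative to (penalized) maximum likelihood estimators, Ann. Inst. H. Poincaré Probab. Statist. 42 (2006) 273–325.

[2] R. Chen, R.S. Tsay, Nonlinear additive ARX models, J. Amer. Statist. Assoc. 88 (1993) 955–967.

[3] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, J. Robins, Double/debiased machine learning for treatment and structural parameters, Econom. J. 21 (2018) C1–C68.

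[4] W. Feller, An Introduction to Probability Theory and Its Applications, vol. II, second ed., Wiley, New York, 1971.

[5] H.-O. Georgii, Gibbs Measures and Phase Transitions, second ed., de Gruyter, Berlin, 2011.

[6] S. Ghosal, A.W. van der Vaart, Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities, Ann. Statist. 29 (2001) 1233–1263.

[7] K. Gregory, E. Mammen, M. Wahl, Statistical inference in sparse high-dimensional additive models, Ann. Statist. 49 (2021) 1514–1536.

[8] E.J. Hannan, The identification of vector mixed autoregressive-moving average systems, Biometrika 56 (1969) 223–225.

[9] J. Horowitz, J. Klemelä, E. Mammen, Optimal estimation in additive regression models, Bernoulli 12 (2006) 271–298.

[10] M. Jirak, A. Meister, A. Rohde, Asymptotic equivalence for nonparametric additive regression, arXiv:2602.10274, 2026.

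[11] E.H. Kennedy, Z. Ma, M.D. McHugh, D.S. Small, Non-parametric methods for doubly robust estimation of continuous treatment effects, J. R. Stat. Soc. Ser. B 79 (2017) 1229–1245.

[12] D. Kim, C. Choi, Simultaneous inference for additive regression, arXiv:2610.41442, 2026.

[13] O.B. Linton, Efficient estimation of additive nonparametric regression models, Biometrika 84 (1997) 469–473.

[14] O.B. Linton, J.P. Nielsen, A kernel method of estimating structured nonparametric regression based on marginal integration, Biometrika 82 (1995) 93–100.

[15] J.M. Robins, Y. Ritov, Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, Stat. Med. 16 (1997) 285–319.

[16] Q. Song, L. Yang, Oracally efficient spline smoothing of nonlinear additive autoregression models with simultaneous confidence band, J. Multivariate Anal. 101 (2010) 2008–2025.

[17] C.J. Stone, Optimal global rates of convergence for nonparametric regression, Ann. Statist. 10 (1982) 1040–1053.

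[18] C.J. Stone, Additive regression and other nonparametric models, Ann. Statist. 13 (1985) 689–705.

[19] M. Wahl, A theory of nonparametric regression in the presence of complex nuisance components, arXiv:1403.1088, 2014.

[20] L. Wang, L. Yang, Spline-backfitted kernel smoothing of nonlinear additive autoregression model, Ann. Statist. 35 (2007) 2474–2503.
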